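\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Coordination by Contingent Renewal Supply Contracts under Shifted Exponential Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A manufacturer (OEM) who cannot verify her supplier's capacity can still refuse to renew his contract after a shortage. Meijer, van Jaarsveld, de Kok and Tang (2021) analyzed this rule when costs are stationary, the margin is positive, and demand in each product generation is a known base plus an independent exponential variable. They showed that a wholesale price below the retail price coordinates the supply chain, that the OEM then receives less than the entire surplus, and that her share has an explicit limit as the margin grows. Their proof first solves the supplier's problem at every wholesale price by means of the Lambert $W$ function.

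We obtain all three conclusions, in the same model and with no added assumption, from a single identity. At the right price, the supplier's net present value is a constant minus a positively weighted copy of the supply chain's lost profit. His problem therefore need not be solved, and the OEM's exact share can be read off. We also recover the supplier's response to any price above his unit cost, and extend the three conclusions to Erlang additional demand.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns an original equipment manufacturer (OEM) who buys a critical component from one supplier at a time, over successive generations of a high-tech product. The supplier must build new capacity for each generation before demand is known, and the OEM cannot verify how much he builds. Under a \emph{contingent renewal} contract, she pays a fixed wholesale price and retains him for as long as he meets her demand.

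Meijer et al.\ (2021) studied this contract with stationary costs, a positive margin, and demand equal to a base $b$ plus an independent exponential variable with rate $\lambda$. Their main result (Propositions 8--10 of their paper) has three parts:
\begin{enumerate}
\item \textbf{Coordination.} For each discount factor $\delta\in(0,1)$, an explicit wholesale price $w^\delta$ below the retail price $r$ induces the first-best capacity.
\item \textbf{Incomplete surplus extraction.} At this price the OEM earns strictly less than the profit of the whole supply chain.
\item \textbf{Limiting share.} As the ratio of gross margin to capacity cost tends to infinity, her share tends to $(\delta b\lambda+\delta)/(\delta b\lambda+1)$.
\end{enumerate}

The obstacle is that capacity affects both the supplier's profit per generation and the length of his tenure, so that his net present value (NPV) is a ratio of two nonlinear functions. The original proof differentiates this ratio and solves the resulting transcendental equation with the Lambert $W$ function. It then inverts the solution to find $w^\delta$. The bound $w^\delta<r$, the bound on the OEM's share, and the limit each take a further calculation with logarithms.

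We replace these steps by one substitution. Let $\Pi(x)$ be the supply chain's profit at capacity $x$, let $\Pi^*$ be its maximum, and let $R(x)$ be the probability of meeting demand. Put $V=\Pi^*/(1+\delta b\lambda)$. At the wholesale price $r-\delta\lambda V$, the supplier's NPV for $x\ge b$ is exactly
\[
V-\frac{\Pi^*-\Pi(x)}{1-\delta R(x)}.
\]
He therefore does best by maximizing $\Pi$. The line that proves this identity also gives the OEM's share as a rational function of the parameters, from which parts 2 and 3 are immediate. The only optimization left is the centralized newsvendor problem.

After a discussion of earlier work in \S\ref{sec:lit}, we set up the single-generation model in \S\ref{sec:one}. The main result is Proposition~\ref{prop:main} in \S\ref{sec:multi}. We treat history-dependent capacities and Erlang demand in \S\ref{sec:ext} and close in \S\ref{sec:conc}. The Appendix contains the proofs. The proof of the main result uses only equation~\eqref{eq:sales} and Proposition~\ref{prop:central}.

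\section{Literature Review}\label{sec:lit}

The model, the price $w^\delta$, the three conclusions above, and the view of non-renewal as an indirect penalty are due to Meijer et al.\ (2021).\footnote{Proposition numbers and comparisons refer to the arXiv version. We have not had access to the full text of the journal version (Meijer et al.\ 2022), and we know of no other proof of the result.} Our Propositions~\ref{prop:central}--\ref{prop:response} are essentially their results, and our contribution to the last two of these is the proof. The exact share~\eqref{eq:share} is also implicit in their work, since its complement appears as a factor in their proof of Proposition~9. They investigate Erlang demand numerically. We use none of their results as an ingredient.

That a stream of rents, together with the threat of losing it, can enforce unverifiable effort is a classical idea; see Klein and Leffler (1981) and Shapiro and Stiglitz (1984). Taylor and Plambeck (2007a,b) study how future business sustains informal agreements on capacity investment. Sieke et al.\ (2012) coordinate a supply chain through explicit flat and per-unit penalties.

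Our argument combines two standard devices. The first is to prove coordination by expressing a firm's profit in terms of the supply chain's profit, as in Cachon (2003). The second is to certify that a ratio $N/M$ with $M>0$ has maximum $V$ by checking that $N-VM$ has maximum zero. This is the parametric method of Jagannathan (1966) and Dinkelbach (1967), and here it coincides with the verification step of discounted dynamic programming (Blackwell 1965). What we add is the observation that the price and $V$ can be chosen together so that $N-VM$ is precisely $\Pi-\Pi^*$ for all capacities that cover the base demand.

\section{Contracting for a single generation}\label{sec:one}

Demand is $D=b+A$, where $b\ge0$ and, except in \S\ref{sec:erlang}, $A$ is exponential with rate $\lambda>0$. Capacity $x\ge0$ is built before demand is seen, at unit cost $c>0$, and has no salvage value. Each unit sold costs $k$ to produce and brings the retail price $r$. Excess demand is lost. Both firms maximize expected profit, and the supplier accepts any contract worth at least zero to him. Throughout we assume $r>k+c$.\footnote{Meijer et al.\ (2021) also impose $r-k>2c$ and $b\le1/\lambda$ as standing assumptions. We need neither.}

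Write $R(x)=\mathbb P(D\le x)$, and let $S(x)=\E[\min\{D,x\}]=\int_0^x(1-R(u))\,du$ denote expected sales. For $x\le b$ we have $R(x)=0$ and $S(x)=x$. For $x\ge b$ we have $R(x)=1-e^{-\lambda(x-b)}$, and integration gives
\begin{equation}\label{eq:sales}
\lambda S(x)=b\lambda+R(x)\qquad(x\ge b).
\end{equation}
Thus, above the base demand, a reward per unit sold and a reward for avoiding a shortage are interchangeable.

\subsection{Centralized supply chain: the first best}

A central planner earns $\Pi(x)=(r-k)S(x)-cx$, so the benchmark is the usual newsvendor solution.

\begin{proposition}\label{prop:central}
The unique maximizer of $\Pi$ on $[0,\infty)$ is $x^*=b+\frac1\lambda\ln\frac{r-k}{c}>b$. It satisfies $R(x^*)=1-\frac{c}{r-k}$, and
\[
\Pi^*:=\Pi(x^*)=(r-k-c)\Big(b+\frac1\lambda\Big)-\frac c\lambda\ln\frac{r-k}{c}>0.
\]
\end{proposition}

\subsection{Decentralized supply chain: contingent penalties}

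At wholesale price $w$, the OEM earns $(r-w)S(x)$ and the supplier, who chooses $x$, earns
\begin{equation}\label{eq:supplier}
\pi_s(x,w)=(w-k)S(x)-cx=\Pi(x)-(r-w)S(x).
\end{equation}
We say that a contract \emph{coordinates} the supply chain if the supplier accepts it and $x^*$ is his unique optimal capacity in $[0,\infty)$. The next result is not needed later, but it explains our choice of price in \S\ref{sec:multi}.

\begin{proposition}\label{prop:penalty}
Let $0\le\rho\le\hat\rho:=\Pi^*/(1+b\lambda)$. The price $w=r-\lambda\rho$ coordinates the supply chain when combined with either a lump-sum penalty $\rho$ for a shortage or a penalty $\lambda\rho$ per unit short. The supplier earns $\Pi^*-\rho(1+b\lambda)$, so the OEM receives the entire surplus when $\rho=\hat\rho$.
\end{proposition}

\noindent
A lump-sum penalty of $\rho$ thus allows the OEM to lower the coordinating price by $\lambda\rho$.

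\section{Contingent renewal contracts for multiple generations}\label{sec:multi}

Now let there be generations $t=0,1,2,\dots$ with the same costs and retail price, independent demands distributed as $D$, and discount factor $\delta\in(0,1)$. Capacity lasts for one generation. The OEM commits to a price $w$ and renews the contract exactly when demand is met. After a shortage, she replaces the supplier permanently, at no cost, by an identical one.

A supplier who builds $x$ in every generation holds the contract in generation $t$ with probability $R(x)^t$. His NPV is therefore
\begin{equation}\label{eq:npv}
\pi_s^\delta(x,w)=\frac{\pi_s(x,w)}{1-\delta R(x)}.
\end{equation}
The OEM trades in every generation, so her NPV is $\pi_m^\delta(x,w)=(r-w)S(x)/(1-\delta)$. The centralized NPV is $\Pi^\delta=\Pi^*/(1-\delta)$.

\subsection{Coordination and surplus extraction}

If the contract is worth $V$ to the supplier, a shortage costs him $\delta V$. Proposition~\ref{prop:penalty} then suggests the price $r-\delta\lambda V$. We define
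\begin{equation}\label{eq:price}
V=\frac{\Pi^*}{1+\delta b\lambda},\qquad w^\delta=r-\delta\lambda V.
\end{equation}
Inserting the value of $\Pi^*$ shows that this is the price of Meijer et al.\ (2021):
\begin{equation}\label{eq:explicit}
w^\delta=k+\frac{\delta c\left(1+b\lambda+\ln\frac{r-k}{c}\right)+(1-\delta)(r-k)}{1+\delta b\lambda}.
\end{equation}

\begin{proposition}[Main result]\label{prop:main}
Let $A$ be exponential with rate $\lambda>0$, and let $b\ge0$, $c>0$, $r>k+c$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] The contingent renewal contract with price $w^\delta$ coordinates the supply chain. The supplier's NPV is $V>0$, and $k+c<w^\delta<r$.
\item[(ii)] The OEM's share of the centralized NPV is
\begin{equation}\label{eq:share}
\frac{\pi_m^\delta(x^*,w^\delta)}{\Pi^\delta}=\frac{\delta b\lambda+\delta\left(1-\frac{c}{r-k}\right)}{\delta b\lambda+1}\in(0,1).
\end{equation}
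\item[(iii)] For fixed $b$, $\lambda$ and $\delta$, this share increases to $\frac{\delta b\lambda+\delta}{\delta b\lambda+1}$ as $\frac{r-k}{c}\to\infty$.
\end{enumerate}
\end{proposition}

\noindent
The rest of the surplus goes to the successive suppliers, each of whom serves for $1/(1-R(x^*))=(r-k)/c$ generations on average.

\medskip\noindent
\textbf{A numerical example.} Take the parameters $r=10^7$, $c=10^5$, $k=0$, $b=50$ and $1/\lambda=100$ of Meijer et al.\ (2021), with $\delta=0.9$. Then $V\approx992\cdot10^6$ and $w^\delta\approx1.07\cdot10^6$. The indirect penalty $\delta V\approx893\cdot10^6$ is close to the direct penalty $\hat\rho\approx959\cdot10^6$. The OEM's share is $92.5\%$, against a limit of $93.1\%$.

\subsection{Capacity at other wholesale prices}

The original proof starts from the supplier's response to an arbitrary price. For us this response is a consequence of Proposition~\ref{prop:main}, because every $w>k+c$ is the coordinating price for some retail price.

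\begin{proposition}\label{prop:response}
For $w>k+c$, put $K=\frac{w-k}{\delta c}-1+\frac{b\lambda(w-k-c)}{c}$. The supplier's unique optimal capacity is
\[
\tilde x(w,\delta)=b+\frac1\lambda\ln\left(\frac{\delta}{1-\delta}\,W\Big(\frac{1-\delta}{\delta}e^{K}\Big)\right),
\]
where $W$ is the inverse of $y\mapsto ye^y$ on $(0,\infty)$. This capacity is strictly increasing in $w$ and in $\delta$, and it exceeds the capacity $b+\frac1\lambda\ln\frac{w-k}{c}$ that maximizes $\pi_s(\cdot,w)$.
\end{proposition}

\noindent
In particular, no other price above $k+c$ coordinates the supply chain.\footnote{At $w=k+c$ we have $\pi_s(x,w)=c(S(x)-x)$, so the optimal capacities are exactly those in $[0,b]$. The formula returns the largest one.}

\section{Extensions}\label{sec:ext}

We now relax (1) the restriction to a constant capacity and (2) the exponential form of demand.

\subsection{History-dependent capacity decisions}

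Equation~\eqref{eq:npv} assumes that the supplier builds the same capacity in every generation. At the coordinating price he gains nothing from more freedom.

\begin{proposition}\label{prop:history}
Under the assumptions of Proposition~\ref{prop:main} and at price $w^\delta$, no capacity policy gives the supplier an NPV above $V$, even if it is randomized and depends on the past.
\end{proposition}

\subsection{Erlang additional demand}\label{sec:erlang}

For Erlang demand, equation~\eqref{eq:sales} fails. We can still choose the price and the supplier's value together, with the hazard rate at $x^*$ in place of $\lambda$.

\begin{proposition}\label{prop:erlang}
Let $A$ be Erlang with rate $\lambda$ and shape $n\ge2$, and keep the other assumptions of Proposition~\ref{prop:main}. Let $f$ be the density of $D$, let $x^*$ solve $R(x^*)=1-\frac{c}{r-k}$, and put
\[
\Pi^*=\Pi(x^*),\qquad h=\frac{f(x^*)}{1-R(x^*)},\qquad V=\frac{\Pi^*}{1-\delta R(x^*)+\delta hS(x^*)}.
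\]
Then $x^*$ is the first-best capacity, and the contingent renewal contract with price $w=r-\delta hV<r$ coordinates the supply chain. The OEM's share is
\[
\frac{\delta hS(x^*)}{1-\delta R(x^*)+\delta hS(x^*)}\in(0,1).
\]
For fixed $b$, $\lambda$, $n$ and $\delta$, it tends to $\frac{\delta(b\lambda+n)}{1-\delta+\delta(b\lambda+n)}$ as $\frac{r-k}{c}\to\infty$.
\end{proposition}

\noindent
Setting $n=1$ in this limit gives back the limit in Proposition~\ref{prop:main}(iii).

\section{Discussion and conclusion}\label{sec:conc}

With exponential additional demand, expected sales above the base demand are proportional to the renewal probability. A reduction in the wholesale price can therefore be offset by the value of renewal at all capacities $x\ge b$ at once. This fact yields coordination, the division of profit, and its limit. It also identifies the indirect penalty as $\delta\Pi^*/(1+\delta b\lambda)$, which is always below the penalty $\Pi^*/(1+b\lambda)$ that extracts the entire surplus.

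Like the original analysis, ours assumes stationary parameters, commitment to the renewal rule, and costless replacement of suppliers. It concerns the coordinating price and does not determine the price that maximizes the OEM's own profit.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blackwell, D. (1965). Discounted dynamic programming. \emph{Annals of Mathematical Statistics} 36, 226--235.
\item Cachon, G.~P. (2003). Supply chain coordination with contracts. In A.~G. de Kok and S.~C. Graves (eds.), \emph{Handbooks in Operations Research and Management Science}, vol.~11. Elsevier.
\item Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science} 13, 492--498.
\item Jagannathan, R. (1966). On some properties of programming problems in parametric form pertaining to fractional programming. \emph{Management Science} 12, 609--615.
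\item Klein, B. and K.~B. Leffler (1981). The role of market forces in assuring contractual performance. \emph{Journal of Political Economy} 89, 615--641.
\item Meijer, M.~S., W. van Jaarsveld, T. de Kok and C.~S. Tang (2021). Contingent penalty and contingent renewal supply contracts in high-tech industry. arXiv:2105.08978.
\item Meijer, M.~S., W. van Jaarsveld, T. de Kok and C.~S. Tang (2022). Direct versus indirect penalties for supply contracts in high-tech industry. \emph{European Journal of Operational Research}.
\item Shapiro, C. and J.~E. Stiglitz (1984). Equilibrium unemployment as a worker discipline device. \emph{American Economic Review} 74, 433--444.
\item Sieke, M.~A., R.~W. Seifert and U.~W. Thonemann (2012). Designing service level contracts for supply chain coordination. \emph{Production and Operations Management} 21, 698--714.
\item Taylor, T.~A. and E.~L. Plambeck (2007a). Simple relational contracts to motivate capacity investment: Price only vs.\ price and quantity. \emph{Manufacturing \& Service Operations Management} 9, 94--113.
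\item Taylor, T.~A. and E.~L. Plambeck (2007b). Supply chain relationships and contracts: The impact of repeated interaction on capacity investment and procurement. \emph{Management Science} 53, 1577--1593.
\end{list}

\appendix
\section{Proofs}

\paragraph{Proof of Proposition \ref{prop:central}}
\begin{proof}
The derivative $\Pi'(x)=(r-k)(1-R(x))-c$ is positive on $[0,x^*)$, zero at $x^*$, and negative afterwards. Hence $x^*$ is the unique maximizer and $\Pi^*>\Pi(0)=0$. The value of $\Pi^*$ follows from~\eqref{eq:sales}.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:penalty}}
\begin{proof}
With the lump-sum penalty, \eqref{eq:sales} and \eqref{eq:supplier} show that a capacity $x\ge b$ earns the supplier
\[
\Pi(x)-\lambda\rho S(x)-\rho(1-R(x))=\Pi(x)-\rho(1+b\lambda).
\]
On $[b,\infty)$ this is maximized only at $x^*$, with value $\Pi^*-\rho(1+b\lambda)\ge0$. On $[0,b]$ his profit is affine, so it remains to check $x=0$. There he earns $-\rho$, which is smaller because $\rho b\lambda<\Pi^*$.

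With the per-unit penalty, $S(x)+\E[(D-x)^+]=\E[D]=b+1/\lambda$ shows that his profit is $\Pi(x)-\rho(1+b\lambda)$ for every $x\ge0$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:main} (main result)}
\begin{proof}
By \eqref{eq:sales} and \eqref{eq:price}, for every $x\ge b$,
\begin{equation}\label{eq:key}
(r-w^\delta)S(x)=\delta V\big(b\lambda+R(x)\big)=\Pi^*-V\big(1-\delta R(x)\big).
\end{equation}
Substituting this into \eqref{eq:supplier} and \eqref{eq:npv} gives
\[
\pi_s^\delta(x,w^\delta)=V-\frac{\Pi^*-\Pi(x)}{1-\delta R(x)}\qquad(x\ge b).
\]
By Proposition~\ref{prop:central}, this equals $V>0$ at $x^*$ and is smaller at every other $x\ge b$, including $x=b$. On $[0,b]$ the NPV is the linear function $(w^\delta-k-c)x$, which is below $V$ at both endpoints and hence throughout. So the contract coordinates. Moreover, $V>0$ gives $w^\delta<r$. It also gives $w^\delta>k+c$, since any $w\le k+c$ yields $\pi_s(x,w)\le c(S(x)-x)\le0$. This proves (i).

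The OEM's share is $(r-w^\delta)S(x^*)/\Pi^*$. By the first equality in \eqref{eq:key}, it equals
\[
\frac{\delta b\lambda+\delta R(x^*)}{\delta b\lambda+1}.
\]
Since $R(x^*)=1-\frac{c}{r-k}$ lies in $(0,1)$ and increases to $1$ as $\frac{r-k}{c}\to\infty$, (ii) and (iii) follow.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:response}}
\begin{proof}
Since $w>k+c$, we have $K>\frac{1-\delta}{\delta}$. Hence the equation
\begin{equation}\label{eq:z}
\frac{1-\delta}{\delta}z+\ln z=K
\end{equation}
has a unique root $z>1$, which is strictly increasing in $w$. Exponentiating gives $z=\frac{\delta}{1-\delta}W\big(\frac{1-\delta}{\delta}e^K\big)$. Solving \eqref{eq:z} for $w$ instead gives \eqref{eq:explicit} with $r$ replaced by $r'=k+cz>k+c$. The supplier's NPV does not depend on the retail price, so Proposition~\ref{prop:main}(i), applied with $r'$, shows that his unique optimum is $b+\frac1\lambda\ln z$. It also shows that $w<r'$, that is, $z>\frac{w-k}{c}$. The maximizer of $\pi_s(\cdot,w)$ is given by Proposition~\ref{prop:central} with $w$ in place of $r$.

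Finally, keep $r'$ fixed and let $\delta<\delta'<1$. As $\delta/(1+\delta b\lambda)$ is strictly increasing in $\delta$, \eqref{eq:price} shows that the coordinating price $w'$ for $\delta'$ is below $w$. Also $w'>k+c$, so $\tilde x(w,\delta')>\tilde x(w',\delta')=\tilde x(w,\delta)$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:history}}
\begin{proof}
Let $I_t$ indicate that the supplier holds the contract in generation $t$, and let $x_t$ be his capacity. Demand $D_t$ is independent of $(I_t,x_t)$, so $\E[I_{t+1}]=\E[I_tR(x_t)]$. His realized profit in generation $t$ is at most $(w^\delta-k)D_t$, so his NPV is well defined in $[-\infty,\infty)$ and can be computed term by term. Proposition~\ref{prop:main}(i) gives $\pi_s(x,w^\delta)\le V(1-\delta R(x))$ for all $x\ge0$. Therefore
\[
\sum_{t\ge0}\delta^t\,\E[I_t\,\pi_s(x_t,w^\delta)]\le V\sum_{t\ge0}\big(\delta^t\E[I_t]-\delta^{t+1}\E[I_{t+1}]\big)=V.\qedhere
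\]
\end{proof}

\paragraph{Proof of Proposition \ref{prop:erlang}}
\begin{proof}
The sign argument for Proposition~\ref{prop:central} again shows that $x^*$ uniquely maximizes $\Pi$ and that $\Pi^*>0$. Hence $V>0$ and $w<r$. Let
\[
G(x)=\pi_s(x,w)-V(1-\delta R(x))=\Pi(x)-\delta hVS(x)-V(1-\delta R(x)).
\]
We have $G(0)=-V<0$, and the definitions of $V$ and $h$ give $G(x^*)=G'(x^*)=0$. By \eqref{eq:npv}, coordination follows once we show that $G(x)<0$ for $x\ne x^*$.

For $x>b$ we have $f(x)=\lambda^n(x-b)^{n-1}e^{-\lambda(x-b)}/(n-1)!$. Since $n\ge2$, the function $G$ is continuously differentiable on $[0,\infty)$. It is affine on $[0,b]$, and for $x>b$,
\[
G''(x)=f(x)\left[\delta V\Big(\frac{n-1}{x-b}-\lambda\Big)-(w-k)\right].
\]
The bracket decreases strictly from $+\infty$. It must vanish at some $a\in(b,x^*)$, for otherwise $G$ would be convex on $[0,x^*]$ and $G'(x^*)=0$ would force $G(0)\ge G(x^*)$. On $[a,\infty)$ the function $G$ is strictly concave, so it is negative there except at $x^*$. On $[0,a]$ it is convex, so it is at most $\max\{G(0),G(a)\}<0$.

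The OEM's share is $(r-w)S(x^*)/\Pi^*=\delta hVS(x^*)/\Pi^*$, which is the stated expression. As $\frac{r-k}{c}\to\infty$, we have $R(x^*)\to1$, so $x^*\to\infty$ and $S(x^*)\to b+n/\lambda$. Finally, $h\to\lambda$ by l'H\^opital's rule, because $-f'(x)/f(x)=\lambda-\frac{n-1}{x-b}\to\lambda$. This gives the limit.
\end{proof}

\end{document}
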